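# Modular Training of Deep Causal Generative Models: A Proof with Two Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahman and Kocaoglu showed that a deep causal generative model with latent confounders can be trained one group of c-components at a time. If every stage converges, the assembled model has the true observational distribution and all identifiable interventional distributions. Their proof combines Tian's factorization, its extension to subgraphs, two rules of do-calculus, and a division of c-factors along the training order. We give a one-page proof that uses none of these. It replaces true mechanisms by trained ones, one group at a time, and justifies each replacement by computing the correlation of two independent coins. The proof applies to arbitrary measurable variables and needs neither densities, positivity, nor the semi-Markovian assumption.

## 1 Introduction

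Neural generators wired along a causal graph answer every identifiable interventional query correctly once they reproduce the observational distribution. Fitting all the generators at once is hard when some variables are images. Rahman and Kocaoglu (2024) therefore proposed Modular-DCM, which fits one group of confounded variables at a time. Their main result, Theorem 4.5, says that nothing is lost by doing so.

To see what must be proved, take the front-door graph $V_1\to V_2\to V_3$ with $V_1\leftrightarrow V_3$. The networks for $V_1$ and $V_3$ share noise and are trained as a pair, with a network for $V_2$ between them. A perfect fit shows only that the combination is right. We must rule out errors in the pair that are offset by errors in its surroundings. In a larger graph, we must also show that the pair stays right when it is moved from its training surroundings into the final model.

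The original proof does this with c-factors. It extends Tian's factorization to subgraphs using rule 3 of do-calculus, and converts each training target into an interventional distribution using rule 2. It then follows an auxiliary graph of training dependencies, dividing out the factors matched earlier (see Proposition D.6, Lemma D.7, Corollary D.8 and Proposition D.12 there).

In this paper, we view a group and its surroundings as two parties who exchange messages using independent private randomness. Our contributions are as follows.

- We prove the theorem from the basic properties of conditional expectation, without factorizing any distribution.
- We show that the conclusion holds for any training order and any auxiliary networks. Each group only needs to have reproduced the distribution of itself and its parents.
- We remove the positivity and semi-Markovian assumptions, and allow variables without densities, such as images supported on a low-dimensional set.

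## 2 Related Works

Kocaoglu et al. (2018) arranged generators along a causal graph, and Xia et al. (2021) treated latent confounders. After Modular-DCM, Rahman et al. (2024) built samplers from the identification algorithm, and Rahman and Kocaoglu (2025) studied federated training.

The decomposition into c-components is due to Tian and Pearl (2002). Evans (2018) and Richardson et al. (2023) develop it further, and Rabel and Runge (2026) give an analogue for general probability kernels. One could shorten the original proof by citing Tian and Pearl's formula that recovers each c-factor from conditional probabilities. That moves the work into the formula, and still relies on the factorization.

Our tools come from two-party communication. Lemma 4.2 is the known fact that public discussion leaves independent parties conditionally independent (Maurer, 1993; Ahlswede and Csiszár, 1993), a form of the rectangle property of Yao (1979). For finite transcripts, the core of Lemma 4.3 is the zero-distance case of the cut-and-paste and Pythagorean lemmas of Bar-Yossef et al. (2004). Replacing one component at a time is the standard hybrid argument. What we add is the reduction of modular training to these ideas, with a direct proof that needs no densities. Both lemmas are proved in full.

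## 3 Background

Let $G$ be an acyclic directed mixed graph on $\mathcal V=\{V_1,\dots,V_n\}$, numbered in topological order. We write $Pa_i$ for the parents of $V_i$, and $Pa(S)$ for the parents of a set $S$ that lie outside $S$. A set of variables also denotes the corresponding random vector. Variables take values in arbitrary measurable spaces, and all functions are measurable.

**Definition 3.1 (SCM and DCM).** A *structural causal model* (SCM) for $G$ consists of mutually independent noise variables and equations $V_i=f_i(Pa_i,U_i)$. Here $U_i$ is a set of noise variables, and $U_i$ overlaps $U_j$, for $i\ne j$, only if $V_i\leftrightarrow V_j$. A *deep causal generative model* (DCM) is an SCM for $G$ whose functions are neural networks.

An intervention $\mathrm{do}(x)$ replaces some equations by constants. We write $P$ and $P_x$ for the observational and interventional distributions of the true SCM $\mathcal M$, and $Q$ and $Q_x$ for those of the DCM $\mathbb G$.

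**Definition 3.2 (Identifiability).** An interventional distribution is *identifiable* if it is the same in all SCMs for $G$ with observational distribution $P$.

**Definition 3.3 (c-components).** The *c-components* of $G$ are the connected components of its bidirected part. Distinct c-components share no noise.

## 4 Modular Training as a Sequence of Swaps

### 4.1 Intuitive Explanation

Return to the front-door graph. Toss one fair coin to decide whether the pair $\{V_1,V_3\}$ uses its true mechanisms or its networks. Toss another to decide the same for $V_2$. Then show the outputs to an observer.

If training has converged, the observer cannot tell "both true" from "both networks". So any evidence that the pair is true comes with equally strong evidence that $V_2$ is a network, and the observer's two estimates are exact opposites. But the coins are independent both before and after the outputs are seen, so the estimates are also uncorrelated. Opposite and uncorrelated estimates must be constant. Thus the outputs carry no evidence about the first coin, and the networks of the pair can stand in for its true mechanisms.

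### 4.2 The Swap Lemma

**Definition 4.1 (Split sampler).** Let $H\subseteq\mathcal V$. An *$H$-split sampler* draws independent random elements $X,Y$ and computes, for $i=1,\dots,n$,

$$
V_i=\begin{cases} f_i(Pa_i,\,X) & \text{if } V_i\in H,\\ g_i(V_1,\dots,V_{i-1},\,Y) & \text{if } V_i\notin H.\end{cases}
$$

Its *inside* consists of the $f_i$ and the law of $X$. Its *outside* consists of the $g_i$ and the law of $Y$. Its *transcript* is $T=H\cup Pa(H)$.

If $H$ is a union of c-components, every SCM for $G$ is an $H$-split sampler: $X$ is the noise of $H$, and $Y$ is the remaining noise.

**Lemma 4.2.** *In an $H$-split sampler, $\mathcal V$ is a function of $(T,Y)$, and $X\perp\!\!\!\perp Y\mid T$.*

**Lemma 4.3 (Swap).** *Let $M_+$ and $M_-$ be $H$-split samplers that give $T$ the same law. Replacing the inside of $M_+$ by the inside of $M_-$ does not change the law of $\mathcal V$.*

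### 4.3 Correctness of the Training Algorithm

Modular-DCM (Algorithm 1 of Rahman and Kocaoglu, 2024) partitions $\mathcal V$ into groups $H_1,\dots,H_m$, each a union of c-components. The groups and their training order come from an auxiliary graph, the $\mathcal H$-graph. Stage $k$ selects a set $\mathcal A_k$ of ancestors of $H_k$ by a test based on rule 2 of do-calculus. Put

$$S_k=H_k\cup\mathcal A_k,\qquad Z_k=Pa(S_k).$$

Stage $k$ updates only the networks of $H_k$, with the target

$$Q_z(S_k)=P(S_k\mid Z_k=z).\tag{1}$$

Let $R_k$ be the *training sampler* at the end of stage $k$. It draws $Z_k$ from $P(Z_k)$, runs the networks of $S_k$ on fresh noise, and sets all other variables to constants. Averaging (1) over $z\sim P(Z_k)$ gives

$$R_k(S_k,Z_k)=P(S_k,Z_k).\tag{2}$$

We use the target only in this form.

**Assumptions.** Rahman and Kocaoglu assume the following.

1. The graph $G$ is known.
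2. $\mathcal M$ is semi-Markovian, meaning that each noise variable enters at most two equations.
3. $P$ is strictly positive.
4. The networks learn their targets, meaning that (1) holds at the end of each stage.

This reading of Assumption 4 is theirs. They restate the main theorem as Theorem D.17 under the hypothesis of convergence, which their Definition D.10 defines as zero loss at every stage.

**Theorem 4.4.** *Under Assumptions 1 and 4, the DCM $\mathbb G$ returned by Modular-DCM has (i) the same observational distribution and (ii) the same identifiable interventional distributions as $\mathcal M$. This remains true for any partition into unions of c-components, any training order, and any sets $\mathcal A_k$.*

Appendix B contains the complete proofs of both lemmas and the theorem. Appendices C and D are supplements that these proofs do not use.

## 5 Conclusion

Modular training is correct because a group of mechanisms that has reproduced its transcript in some surroundings can replace the true group. Rule 2 and the training order matter for whether a stage can reach its target. Once the targets are reached, they play no further role.

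## A Limitations and Future Work

Like the original theorem, ours assumes a known graph and exact convergence to population targets. It does not say that adversarial training converges. Positivity is not used in the proof, but it can still affect which queries are identifiable. Error bounds for approximate training are a natural next step.

## B Proofs

We use one elementary property of conditional independence (Dawid, 1979).

> $(*)$ If $X\perp\!\!\!\perp Y\mid C$, and $D$ is a function of $(C,X)$ or a function of $(C,Y)$, then $X\perp\!\!\!\perp Y\mid (C,D)$.

To check it, suppose by symmetry that $D$ is a function of $(C,X)$. For bounded $\varphi$, we have $\mathbb E[\varphi(Y)\mid C,D,X]=\mathbb E[\varphi(Y)\mid C,X]=\mathbb E[\varphi(Y)\mid C]$. This is a function of $(C,D)$ alone, as required.

**Proof of Lemma 4.2.** Let $T_i=T\cap\{V_1,\dots,V_i\}$. We show by induction that $V_1,\dots,V_i$ are functions of $(T_i,Y)$, and that $X\perp\!\!\!\perp Y\mid T_i$. Both claims hold for $i=0$.

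If $V_i\in H$, then $V_i$ belongs to $T_i$, and it is a function of $(T_{i-1},X)$ because its parents lie in $T$. If $V_i\notin H$, it is a function of $(T_{i-1},Y)$ by the induction hypothesis. Either way the first claim persists. Since $T_i$ adds at most $V_i$ to $T_{i-1}$, the second persists by $(*)$. ∎

**Proof of Lemma 4.3.** Draw the noises $X_+,Y_+,X_-,Y_-$ of the two samplers and two fair signs $a,b\in\{+1,-1\}$, all independently. Run the inside of $M_a$ with the outside of $M_b$. This experiment is itself an $H$-split sampler, with $X=(a,X_+,X_-)$ and $Y=(b,Y_+,Y_-)$. Put

$$\alpha=\mathbb E[a\mid T],\qquad \beta=\mathbb E[b\mid T].$$

The sum $a+b$ vanishes unless the signs agree. So for every bounded $\varphi$,

$$\mathbb E[(a+b)\varphi(T)]=\tfrac12\,\mathbb E_{M_+}[\varphi(T)]-\tfrac12\,\mathbb E_{M_-}[\varphi(T)]=0,$$

that is, $\beta=-\alpha$ almost surely. By Lemma 4.2 the signs are independent given $T$, so

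$$0=\mathbb E[ab]=\mathbb E[\alpha\beta]=-\mathbb E[\alpha^2].$$

Thus $\alpha=0$, and Lemma 4.2 gives $\mathbb E[a\mid T,Y]=\alpha=0$. As $a$ is a sign, it is therefore independent of $(T,Y)$, and hence of $(\mathcal V,b)$, which is a function of $(T,Y)$. So $\mathcal V$ has the same law given $(a,b)=(-1,+1)$ as given $(a,b)=(+1,+1)$. ∎

**Proof of Theorem 4.4.** Let $\mathcal M_k$ use the returned networks and their noise on $H_1\cup\dots\cup H_k$, and the true mechanisms and their noise elsewhere. Different groups share no noise, so $\mathcal M_k$ is an SCM for $G$. We have $\mathcal M_0=\mathcal M$ and $\mathcal M_m=\mathbb G$.

Suppose that $\mathcal M_{k-1}$ has law $P$. It is an $H_k$-split sampler. So is $R_k$, where $X$ is the noise of $H_k$, and $Y$ consists of the other noise and the draw of $Z_k$. The transcript $H_k\cup Pa(H_k)$ lies in $S_k\cup Z_k$, so by (2) it has the same law in both samplers.

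The networks of $H_k$ do not change after stage $k$. Hence putting the inside of $R_k$ into $\mathcal M_{k-1}$ yields $\mathcal M_k$, which has law $P$ by Lemma 4.3. Induction gives (i). Now $\mathbb G$ and $\mathcal M$ are SCMs for $G$ with the same observational distribution, so (ii) follows from Definition 3.2. ∎

## C When the Training Targets Can Be Reached

The models $\mathcal M_k$ also explain what the rule-2 test and the training order are for. The test asks that $S_k$ and $Z_k$ be d-separated after the directed edges leaving $Z_k$ are deleted. In that case rule 2 (Pearl, 1995) says that, in every SCM for $G$, intervening and conditioning on $Z_k=z$ give $S_k$ the same law, for almost every $z$.

**Proposition C.1.** *Suppose that stages $1,\dots,k-1$ have converged, that $\mathcal A_k\subseteq H_1\cup\dots\cup H_{k-1}$, and that the test holds. Then the true mechanisms of $H_k$, with their noise, reach target (1).*

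**Proof.** The induction above shows that $\mathcal M_{k-1}$ has law $P$. This SCM uses the true mechanisms on $H_k$ and the trained networks on $\mathcal A_k$. Rule 2 applied to it is exactly (1). ∎

So if every $\mathcal A_k$ passes the test and is trained before $H_k$, Assumption 4 can be weakened: the trainer need only reach those targets that some mechanisms for $H_k$ can reach.

Rahman and Kocaoglu state that the $\mathcal H$-graph order always trains $\mathcal A_k$ first, but this can fail. That graph has an edge $H_s\to H_t$ when intervening and conditioning on $Pa(H_t)\cap H_s$ give $H_t$ different laws. For $V_1\to V_2\to V_3\to V_4$ with $V_1\leftrightarrow V_4$, its only edge is $\{V_3\}\to\{V_1,V_4\}$, so $V_2$ may be trained last. Yet the test for $\{V_1,V_4\}$ forces $\mathcal A=\{V_2,V_3\}$. That stage can then converge only if the untrained network for $V_2$ is already correct. Thus Assumption 4 does not follow from network capacity alone. The proof in Appendix B uses no property of the order.

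## D Training on Interventional Datasets

Rahman and Kocaoglu also consider interventional data, where a group need not be trained on interventions that lie outside it. The same two coins handle this.

**Lemma D.1.** *Suppose that two insides $F_+,F_-$ give $T$ the same law $\mu$ with an outside $O$. Let $O'$ be an outside for which the law of $T$ under $(F_+,O')$ is absolutely continuous with respect to $\mu$. Then $(F_+,O')$ and $(F_-,O')$ give $\mathcal V$ the same law.*

**Proof.** Let independent fair signs $a$ and $b$ choose the inside and the outside. By Lemma 4.2, $\alpha=\mathbb E[a\mid T]=\mathbb E[a\mid T,b]$. The first hypothesis makes this function of $T$ vanish $\mu$-almost everywhere. By absolute continuity, it vanishes almost surely on $\{a=+1\}$, whichever outside is used. Hence

$$0=\mathbb E[\alpha(1+a)]=\mathbb E[a]+\mathbb E[\alpha^2]=\mathbb E[\alpha^2].$$

As in Lemma 4.3, $a$ is then independent of $(\mathcal V,b)$. ∎

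**Corollary D.2.** *In the setting of Theorem 4.4, fix an intervention $\mathrm{do}(I=x)$ and put $T^k=H_k\cup Pa(H_k)$. Suppose that each group $H_k$ satisfies one of the following.*

*(a) Its returned networks also satisfy (2), for some choice of $\mathcal A_k$, when $G$, $\mathcal M$ and the networks are all intervened on.*

*(b) It is disjoint from $I$, and $P_x(T^k)\ll P(T^k)$. The latter is automatic for strictly positive discrete $P$.*

*Then $Q_x=P_x$. Consequently, $\mathbb G$ and $\mathcal M$ agree on every query identifiable from $P$ together with any collection of such distributions $P_x$.*

**Proof.** Apply $\mathrm{do}(I=x)$ to $\mathcal M_0,\dots,\mathcal M_m$ and repeat the induction. In case (a), use Lemma 4.3 in the intervened graph. In case (b), $\mathcal M_{k-1}$ and $\mathcal M_k$ have a common outside $O$, and both have law $P$. The intervention keeps their insides and changes $O$ to a common outside $O'$, so Lemma D.1 applies. ∎
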